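# Multi Class Boosting with a Linear Number of Splits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many splits a top-down tree needs to bring the entropy of its leaves below $\epsilon$ when there are $k$ labels. Under a Weak Hypothesis Assumption with advantage $\gamma$, Choromanska, Agarwal and Langford gave the bound $(1/\epsilon)^{4(1-\gamma)^2\ln k/\gamma^2}$. Under a weakening of their assumption we prove the bound

$$k\left(\frac{\min\{k,\,d/\gamma\}}{\epsilon}\right)^{O(1/\gamma^2)},$$

where $d\le\infty$ is the VC dimension of the node classifiers. For fixed finite $d$, $\gamma$ and $\epsilon$, the tree has $O(k)$ nodes and depth $O(\log k)$. The proof shows that a weak learner which must have an advantage on every label can be forced to return an almost pure split. We prove a lower bound that matches up to the constant in the exponent unless $d$ is very small. We also show that $k^{1+o(1)}$ splits give entropy exactly zero on any finite dataset.

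## 1 Introduction

A tree that predicts one of $k$ labels needs $k$ leaves and depth $\log_2 k$. We ask whether weak node classifiers can be boosted into an accurate tree whose size and depth are both of this order.

Kearns and Mansour (1999) first analyzed top-down tree learning as boosting, and Takimoto and Maruoka (2003) gave a multi class version. Choromanska et al. (2013) introduced a splitting criterion for very large $k$ and stated that $(1/\epsilon)^{4(1-\gamma)^2\ln k/\gamma^2}$ splits reduce the entropy to $\epsilon$. Choromanska and Langford (2015) obtained the same bound with the advantage averaged over labels. Choromanska et al. (2016) proved $(2\ln k/\epsilon)^{O(\ln k/\gamma^2)}$, and Jernite et al. (2017) treated multiway splits. The best dependence on $k$ that we know of comes from Daumé et al. (2017), who assume a fixed additive entropy gain at every node. A gain of order $\gamma^2$ gives $k^{O(1/\gamma^2)}$ splits in their recursion. In all of these bounds for binary splits, the exponent of $k$ is at least of order $1/\gamma^2$.

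Our main result, Theorem 1, lowers the exponent of $k$ to one for every class of finite VC dimension. For an arbitrary class it gives $2(k/\epsilon)^{(\ln 2)/\gamma^2}$ splits. Theorem 2 treats $\epsilon=0$, and Theorem 3 is the matching lower bound. Proposition 1 shows that the label-by-label assumption of Choromanska et al. (2013) is essential, since Theorem 1 fails under the later averaged assumption.

Bounded VC dimension was used to speed up binary boosting by Alon et al. (2023), and to obtain binary classification trees of constant depth by Bressan et al. (2024). Daniely et al. (2012) used VC counting to show that random partitions of the labels are hard to learn when $k\gg d$. Our counting argument is in the same spirit, but it randomizes the weights inside each class.

Like the earlier boosting theorems, ours concern a given distribution, which may be the empirical one. Unlike the earlier algorithms, ours calls the weak learner on reweighted distributions, as the assumption permits. We make no claim about greedy maximization on a node's own distribution, and we do not optimize constants.

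## 2 Splitting criterion

### 2.1 The objective and the assumption

Each example $x\in\mathcal X$ has a label $y(x)\in\{1,\dots,k\}$, where $k\ge2$. The set $\mathcal X_i$ of examples with label $i$ is nonempty. A hypothesis $h\in\mathcal H$ sends $x$ to the child $h(x)\in\{0,1\}$. The VC dimension of $\mathcal H$ is at most $d$, where $1\le d\le\infty$. The usual measurability conventions apply.

For a distribution on $\mathcal X$, put $\pi_i=\Pr(y=i)$, $P_i=\Pr(h=1\mid y=i)$ and $p=\sum_i\pi_iP_i$. The criterion of Choromanska et al. (2013) is

$$\Omega(h)=2\sum_i\pi_i|P_i-p|.$$

**Definition 1** (Weak Hypothesis Assumption). A distribution is *admissible* if $\max_i\pi_i\le 1/2$. A hypothesis is *weak* for it if $|P_i-p|\ge\gamma$ for every $i$ with $\pi_i>0$. We assume that every admissible distribution on $\mathcal X$ has a weak hypothesis in $\mathcal H$.

Since $p$ is an average of the $P_i$, a weak hypothesis has $\gamma\le p\le1-\gamma$. In particular $\gamma\le1/2$.

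Choromanska et al. (2013) impose the same condition on all distributions, so their assumption implies ours. Some restriction is needed to make the condition satisfiable, because $|P_i-p|\le1-\pi_i$. Definition 1 holds with $\gamma=1/4$ for thresholds when the classes are disjoint intervals. Section 6 gives examples with noisy hypotheses.

### 2.2 Facts about the hypothesis class

We use three standard facts about a class of VC dimension at most $d<\infty$.

* **(F1)** It induces at most $(n+1)^d$ patterns on $n$ points (Sauer, 1972).
* **(F2)** For $\eta\in(0,1)$, every distribution has an *$\eta$-approximation*. This is the uniform distribution on a multiset of at most $c_0d/\eta^2$ points, under which the mean of every function in the class changes by at most $\eta$. The constant $c_0$ is absolute, and the points may be taken from any set of probability one (Vapnik and Chervonenkis, 1971; Talagrand, 1994).
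* **(F3)** The dual class, consisting of the maps $h\mapsto h(x)$, has VC dimension $d^*<2^{d+1}$ (Assouad, 1983).

## 3 Purity and balancing factors

A weak hypothesis keeps all the numbers $P_i$ out of an interval of length $2\gamma$. We build a distribution on which this is possible only for hypotheses that leave almost every class intact.

Fix a representative $r_i\in\mathcal X_i$ for each label. Let $S$ be a set of $m\ge\max\{d,1/\gamma\}$ labels. Let $\nu$ be a probability vector on $S$ with entries in $(0,1/2]$, and let $D_i$ be any distribution on $\mathcal X_i$ for $i\in S$. Write $\nu(h)=\sum_i\nu_ih(r_i)$.

Take a $1/m$-approximation $\hat D_i$ of each $D_i$. Independently draw $x_i\sim\hat D_i$ and $u_i$ uniform on $[0,1]$. The *probe distribution* puts mass $\nu_iu_i$ on $x_i$ and mass $\nu_i(1-u_i)$ on $r_i$. It is admissible.

The representatives and the supports of the $\hat D_i$ form a set of at most $m+c_0m^4$ points, fixed before the draws. By (F1), $\mathcal H$ has at most $m^{c_1d}$ patterns on this set, where $c_1$ is absolute. A pattern $g$ *cuts* label $i$ if $g(x_i)\ne g(r_i)$. Under the probe distribution, $P_i$ equals $u_i$ or $1-u_i$ if $g$ cuts $i$, and $P_i\in\{0,1\}$ otherwise.

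A *window* is an interval $(j\gamma,(j+1)\gamma)\subset[0,1]$ with $j$ an integer. There are at most $1/\gamma\le m$ windows. A pattern *avoids* a window if none of its $P_i$ lies there. Every weak hypothesis avoids some window, because $(p-\gamma,p+\gamma)\subset[0,1]$ contains one. Put $B_0=(c_1+3)d\ln m/\gamma$. Then

$$(\text{number of patterns})\cdot(\text{number of windows})\cdot e^{-\gamma B_0}\le m^{-2}\le\tfrac14. \tag{1}$$

### 3.1 Balancing factor

Condition on the points $x_i$. A pattern that cuts more than $B_0$ labels avoids a given window with probability at most $(1-\gamma)^{B_0}\le e^{-\gamma B_0}$. By (1), with probability at least $3/4$ every weak hypothesis cuts at most $B_0$ labels. For an uncut label $P_i=h(r_i)$, so in this event

$$|\nu(h)-p|\le B_0\max_i\nu_i .$$

### 3.2 Purity factor

Now fix a pattern $g$ without conditioning, and let $q_i=\Pr_{x\sim\hat D_i}(g(x)\ne g(r_i))$. The number $P_i$ falls in a given window with probability exactly $\gamma q_i$, independently over $i$. If $\sum_iq_i>B_0$, then $g$ avoids the window with probability $\prod_i(1-\gamma q_i)\le e^{-\gamma B_0}$. By (1), with probability at least $3/4$ every weak hypothesis has $\sum_iq_i\le B_0$. Replacing each $\hat D_i$ by $D_i$ adds at most $1$ to this sum.

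Set $B(m)=(c_1+4)d\ln m/\gamma$, which is at least $B_0+1$. We have proved the following.

**Lemma 1.** *With probability at least $1/2$, every hypothesis that is weak for the probe distribution satisfies*

$$\min\{\nu(h),1-\nu(h)\}\ge\gamma-B(m)\max_i\nu_i,\qquad \sum_{i\in S}\Pr_{x\sim D_i}\big(h(x)\ne h(r_i)\big)\le B(m). \tag{2}$$

*In particular, under the Weak Hypothesis Assumption some $h\in\mathcal H$ satisfies (2).*

For $m$ equally likely classes with distributions $D_i$, this split has purity factor $\sum_i\pi_i\min\{P_i,1-P_i\}\le B(m)/m$. This tends to zero as $m$ grows, however small $\gamma$ is.

## 4 Boosting statement

Assume Definition 1 throughout this section, and fix any target distribution $\mathcal P$, admissible or not. For a node $v$, let $w_v(i)$ be the probability that an example reaches $v$ and has label $i$, and let $w_v=\sum_iw_v(i)$. If $\Lambda$ is the leaf reached by a random example, the entropy of the tree is

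$$G(T)=\operatorname{Ent}(y\mid\Lambda)=\sum_{\text{leaves }v}\ \sum_iw_v(i)\ln\frac{w_v}{w_v(i)}.$$

It bounds the error of predicting the most likely label at each leaf, since $\operatorname{Ent}(\pi)\ge-\ln\max_i\pi_i\ge1-\max_i\pi_i$.

### 4.1 Few labels

We first give a procedure for use once few labels remain. Its potential is the square-root criterion of Kearns and Mansour (1999), summed over pairs of labels.

**Lemma 2.** *If $\mathcal P$ uses at most $m$ labels, then for every integer $\tau\ge0$ there is a tree of depth at most $\tau$ with $G(T)\le(m-1)(1-\gamma^2)^\tau$.*

*Proof.* Jensen's inequality gives

$$\operatorname{Ent}(\pi)\le\ln\Big(\sum_i\sqrt{\pi_i}\Big)^2\le\sum_{i\ne j}\sqrt{\pi_i\pi_j}, \tag{3}$$

where the last sum is over ordered pairs. At a node $v$, put $a_i=\sqrt{w_v(i)}$ and $\Phi=\sum_{i\ne j}a_ia_j$, omitting labels with $a_i=0$. By (3), $G(T)$ is at most the sum of $\Phi$ over the leaves. At the root $\Phi\le m-1$. It therefore suffices to split any node with $\Phi>0$ into children whose potentials sum to at most $(1-\gamma^2)\Phi$.

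Keep the class-conditional distributions at $v$, but give label $i$ the weight $\nu_i=a_i\sum_{j\ne i}a_j/\Phi$. These weights sum to one and are at most $1/2$. Take a weak hypothesis for this distribution and set $f_i=P_i-\sum_j\nu_jP_j$, so that $|f_i|\ge\gamma$.

The potentials of the children sum to $\sum_{i\ne j}a_ia_j\rho_{ij}$, where $\rho_{ij}=\sqrt{P_iP_j}+\sqrt{(1-P_i)(1-P_j)}$. Write $P_i=\sin^2\theta_i$ with $\theta_i\in[0,\pi/2]$. Then $\rho_{ij}=\cos(\theta_i-\theta_j)$ and $|P_i-P_j|\le|\sin(\theta_i-\theta_j)|$. Hence $\rho_{ij}\le1-\frac12(f_i-f_j)^2$.

Let $Q(f,g)=\sum_{i\ne j}a_ia_jf_ig_j$. We have $Q(f,\mathbf 1)=\Phi\sum_i\nu_if_i=0$. Choose $c$ with $\sum_ia_i(f_i-c)=0$. Then

$$Q(f,f)+c^2\Phi=Q(f-c\mathbf 1,f-c\mathbf 1)=-\sum_ia_i^2(f_i-c)^2\le0 .$$

So $Q(f,f)\le0$, and the potential drops by at least

$$\tfrac12\sum_{i\ne j}a_ia_j(f_i-f_j)^2=\Phi\sum_i\nu_if_i^2-Q(f,f)\ge\gamma^2\Phi .\qquad\square$$

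### 4.2 Many labels

Let $d<\infty$ and $\epsilon\in(0,1]$. Put $M=\lceil(d/(\gamma\epsilon))^{C_1}\rceil$. Since $d/(\gamma\epsilon)\ge2$, a large enough absolute constant $C_1$ ensures that for all $m\ge M$,

$$m\ge\max\{d,1/\gamma\},\qquad B(m)\le m^{1/4},\qquad 2\sqrt m\le\frac{\gamma m}2,\qquad \kappa:=\frac{16}{\gamma M^{1/8}}\le\frac{\epsilon^2}{100}.$$

**First stage.** Every node $v$ carries a list $S_v$ of $m_v$ labels, and the root carries all $k$. We split $v$ whenever $m_v>M$. To do so, apply Lemma 1 to $S_v$ with $\nu$ uniform and with $D_i$ the conditional distribution of class $i$ at $v$. If $w_v(i)=0$, any $D_i$ will do. Split by the resulting $h$, and give child $b\in\{0,1\}$ the list

$$S_{vb}=U_v\cup\{i\in S_v:h(r_i)=b\},\qquad U_v=\{i\in S_v:w_v(i)>w_v/\sqrt{m_v}\}.$$

The heavy labels $U_v$ go to both children, like the separator in the recursions of Lipton and Tarjan (1980). Since $|U_v|\le\sqrt{m_v}$, the first part of (2) gives

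$$m_{vb}\le(1-\gamma)m_v+B(m_v)+\sqrt{m_v}\le(1-\gamma/2)m_v,\qquad m_v\le m_{v0}+m_{v1}\le m_v+\sqrt{m_v}. \tag{4}$$

Thus all lists are nonempty, and the first stage has depth at most $2\ln k/\gamma$. The list sizes shrink geometrically, so the split nodes on any path satisfy

$$\sum_vm_v^{-1/8}\le\frac{M^{-1/8}}{1-(1-\gamma/2)^{1/8}}\le\kappa. \tag{5}$$

By (4) and induction from the leaves, the final lists have total size at most $k\max_{\text{paths}}\prod_v(1+m_v^{-1/2})\le ke^\kappa\le2k$. So the first stage has at most $2k$ leaves.

**Second stage.** At each first-stage leaf $u$, condition $\mathcal P$ on reaching $u$ with a label in $S_u$. If this event has positive probability, attach the tree of Lemma 2 for the conditional distribution, with $\tau=\lceil\gamma^{-2}\ln(2M/\epsilon)\rceil$. Its entropy under that distribution is at most $\epsilon/2$. The whole tree has at most

$$2k\cdot2^\tau\le4k\,(2M/\epsilon)^{(\ln2)/\gamma^2} \tag{6}$$

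leaves.

**Entropy.** An example is *lost at $v$* if it reaches $v$ and its label is in $S_v$, but not in the list of the child it enters. This requires $y\notin U_v$ and $h(x)\ne h(r_y)$. By the second part of (2),

$$\Pr(\text{lost at }v)\le\frac{w_v}{\sqrt{m_v}}B(m_v)\le w_vm_v^{-1/4}.$$

The lists are nested, so an example is lost at most once. Let $J=m_v$ if it is lost at $v$, and $J=1$ if it is never lost. Averaging (5) over paths and using $\ln m\le3m^{1/8}$, we get

$$\Pr(J>1)\le\kappa,\qquad \mathbb E\ln J\le3\kappa.$$

By (3), the indicator of $J>1$ has entropy at most $2\sqrt\kappa$. Since $\sum_{j\ge2}j^{-2}\le1$, Gibbs' inequality then gives $\operatorname{Ent}(J)\le2\sqrt\kappa+2\,\mathbb E\ln J$.

When $J>1$, the pair $(\Lambda,J)$ identifies the node where the example was lost, because list sizes strictly decrease along a path. The label is then one of $J$ known candidates. When $J=1$, the second-stage guarantee applies. Therefore

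$$G(T)\le\operatorname{Ent}(J)+\operatorname{Ent}(y\mid\Lambda,J)\le2\sqrt\kappa+3\,\mathbb E\ln J+\frac\epsilon2\le2\sqrt\kappa+9\kappa+\frac\epsilon2\le\epsilon .$$

If $d/\gamma<k$, we use this tree and the bound (6). Otherwise we use Lemma 2 alone, with $\tau=\lceil\gamma^{-2}\ln(k/\epsilon)\rceil$. This proves the main theorem.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $K=\min\{k,d/\gamma\}$. Under the Weak Hypothesis Assumption, for every $\mathcal P$ and every $\epsilon\in(0,1]$ there is a tree with $G(T)\le\epsilon$ that has at most*

$$k\,(K/\epsilon)^{C/\gamma^2}\ \text{ splits}\qquad\text{and depth at most}\qquad\frac{2\ln k}{\gamma}+\frac{C}{\gamma^2}\ln\frac K\epsilon .$$

*For every $d$, including $d=\infty$, entropy at most $\epsilon$ is also attained with $2(k/\epsilon)^{(\ln 2)/\gamma^2}$ splits.*

### 4.3 Zero entropy

Now let $\mathcal X$ be a finite dataset and let $d<\infty$. In this subsection constants may depend on $d$ and $\gamma$, but not on $k$ or $|\mathcal X|$. No example may be lost, so we penalize a label that disagrees with a split and keep it. This is the weighting idea from searching with lies (Rivest et al., 1980). Combining the minimax theorem with approximation in the dual class follows Moran and Yehudayoff (2016) and Bressan et al. (2024).

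By (F1) and (F3), the maps $h\mapsto|h(x)-h(x')|$ have at most $(n+1)^{2d^*}$ patterns on $n$ hypotheses. They therefore form a class of VC dimension $O(1)$, which we call the *disagreement class*.

**Lemma 3.** *There are constants $m_0$ and $s$ such that every set $S$ of $m\ge m_0$ labels admits a tree of depth at most $2\ln m/\gamma$, with a list at each leaf, satisfying the following. Every example with label in $S$ reaches a list containing its label. Each list has size at most $m^{4/5}$, and the sizes sum to at most $m(\ln m)^{s+1}$.*

*Proof.* All inequalities below hold once $m_0$ is large enough. Let $V$ be the set of probability vectors on $S$ with entries in $(0,m^{-3/4}]$.

*Random splits.* Fix $\nu\in V$. In a zero-sum game, one player picks $h$ with $\nu(h)\in[3\gamma/4,1-3\gamma/4]$, and the other picks one example $x_i\in\mathcal X_i$ for each $i\in S$. The first player pays the number of $i$ with $h(x_i)\ne h(r_i)$. Applying Lemma 1 to the marginals of a mixed strategy of the second player shows that the value is at most $B(m)$. Take an optimal mixed strategy of the first player, and replace it by a $1/m$-approximation $\mu_\nu$ for the disagreement class. Then $\mu_\nu$ is supported on $O(m^2)$ hypotheses, and

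$$\sum_{i\in S}\max_{x\in\mathcal X_i}\Pr_{h\sim\mu_\nu}\big(h(x)\ne h(r_i)\big)\le B(m)+1 .$$

Call $i$ *exceptional* for $\nu$ if its term exceeds $m^{-1/2}$. At most $(B(m)+1)\sqrt m$ labels are exceptional.

*Few types of examples.* View each $\nu\in V$ as a distribution on the representatives, and assign it a $\gamma/8$-approximation. Only $m^{O(1)}$ approximations are possible. Keep one vector for each that occurs, and call the resulting set $V_0$. Every $\nu\in V$ has a proxy $\nu'\in V_0$ with $|\nu(h)-\nu'(h)|\le\gamma/4$ for all $h$.

The distributions $\mu_{\nu'}$ with $\nu'\in V_0$ use $m^{O(1)}$ hypotheses in total. The *type* of an example consists of its label and its values under these hypotheses. By (F1) and (F3), examples with labels in $S$ have at most $m^A$ types, for a constant integer $A$. Put $s=4A+1$ and $\lambda=1/\ln m$.

*The tree.* Each node carries weights $\omega_v(i)\in(0,1]$ with sum $W_v$. All weights equal $1$ at the root. If $W_v>m^{3/4}$, then $\omega_v/W_v\in V$. In that case take its proxy $\nu'$ and split by a fresh draw $h\sim\mu_{\nu'}$. In child $b$, multiply the weight of $i$ by $\lambda$ if $h(r_i)\ne b$ and $i$ is not exceptional for $\nu'$.

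The exceptional labels have total weight at most $(B(m)+1)\sqrt m\le\lambda W_v$. Hence

$$W_{vb}\le(1-\gamma/2+2\lambda)W_v\le(1-\gamma/4)W_v,\qquad W_{v0}+W_{v1}\le(1+2\lambda)W_v .$$

So the depth is at most $L=\lceil\ln m/\gamma\rceil\le2\ln m/\gamma$, and the leaves have total weight at most $m(1+2\lambda)^L\le me^{4/\gamma}$. Give leaf $v$ the list $\{i:\omega_v(i)\ge\lambda^s\}$. It has at most $W_v(\ln m)^s$ elements, which yields both size bounds.

Finally, fix an example. At each node on its path, conditionally on the earlier draws, its own label is penalized with probability at most $m^{-1/2}$. The probability of $s$ or more penalties is thus at most $(Lm^{-1/2})^s\le m^{-s/4}<m^{-A}$. By a union bound over types, some outcome puts the label of every example on the list it reaches. $\square$

Apply Lemma 3 recursively to all lists of size at least $m_0$. This takes $O(\ln\ln k)$ rounds, and each round multiplies the total list size by at most $(\ln k)^{s+1}$. The depths sum to at most $\sum_{j\ge0}2(4/5)^j\ln k/\gamma=10\ln k/\gamma$.

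It remains to handle lists with fewer than $m_0$ labels. Fix $i\ne j$ and any distribution on pairs $(x,x')\in\mathcal X_i\times\mathcal X_j$. A weak hypothesis for the equal mixture of its marginals has $\Pr(h(x)\ne h(x'))\ge|P_i-P_j|\ge2\gamma$. By the minimax theorem, some distribution on $\mathcal H$ separates every such pair with probability at least $2\gamma$. A $\gamma$-approximation for the disagreement class then gives $O(1)$ hypotheses that together separate all these pairs.

Querying these hypotheses for all $i,j$ on the list adds depth $O(1)$ and makes every leaf pure. Leaves with empty lists receive no example. Deleting all branches that no example reaches, we obtain the following.

**Theorem 2.** *Let $\mathcal X$ be finite, $d<\infty$ and $k\ge3$. Under the Weak Hypothesis Assumption there is a single tree with $G(T)=0$ for every $\mathcal P$. It has at most $k\exp\big(C_{d,\gamma}(\ln\ln k)^2\big)=k^{1+o(1)}$ splits and depth at most $10\ln k/\gamma+C_{d,\gamma}$, where $C_{d,\gamma}$ depends only on $d$ and $\gamma$.*

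## 5 Algorithm

The construction of Section 4.2 needs a weak learner for Definition 1, the ability to evaluate probabilities under $\mathcal P$, and the approximations in (F2). It works whichever weak hypothesis the learner returns. By Lemma 1, the expected number of calls per node is at most two.

**Algorithm 1** Two-stage tree construction (parameters $M$ and $\tau$ from Section 4.2)

```
give the root the list {1,...,k}
while some leaf v has |S_v| > M do
    repeat
        draw the probe distribution for S_v, with uniform label weights
        call the weak learner on it to obtain h
    until h satisfies (2)
    U = {i in S_v : w_v(i) > w_v / sqrt(|S_v|)}
    split v by h; child b gets the list U ∪ {i in S_v : h(r_i) = b}
foreach leaf u do
    below u, train only on examples with labels in S_u
    for tau levels, at each node v with at least two labels present do
        a_i = sqrt(w_v(i))
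        reweight label i to mass proportional to a_i * (sum of a_j, j ≠ i)
        split v by the hypothesis that the weak learner returns
```

## 6 Lower bounds

The bounds in this section apply to every tree over $\mathcal H$, however it is found. In Sections 6.1 and 6.2 and in Proposition 1, we take $0<\epsilon\le2^{-8}$, $\beta=8\gamma$ and $\gamma\le\gamma_0$, where $\gamma_0\le1/32$ is a sufficiently small absolute constant.

### 6.1 A noisy code

Fix $m\ge2$ and signs $s_{ij}\in\{\pm1\}$ for $i\le m$ and $j\le N$. In the *noisy code model* the label is uniform on $\{1,\dots,m\}$. Given label $i$, the bits $z_1,\dots,z_N$ are independent with means $\frac12+s_{ij}\beta$. Put $R=m/\epsilon$, $c_2=10^{-4}$ and $L_0=R^{c_2/\gamma^2}$.

**Lemma 4.** *Every tree that queries these bits and has at most $L_0$ leaves has error at least $3\epsilon$.*

*Proof.* We may assume that no path repeats a query. Let $\tau=\lfloor\ln R/(20\beta^2)\rfloor$. The leaves deeper than $\tau$ have total probability at most $L_0(3/4)^\tau$. This is at most $1/R\le\epsilon$ for small $\gamma_0$, because $\ln(4/3)/1280>2c_2$. It therefore suffices to show that a tree of depth at most $\tau$ has error at least $4\epsilon$. Let $Q_i(v)$ be the probability of leaf $v$ given label $i$.

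Suppose $m\le1/\epsilon$, so that $R\le\epsilon^{-2}$. Induction on the depth gives $\sum_v\sqrt{Q_i(v)Q_l(v)}\ge(1-4\beta^2)^{\tau/2}$. By Cauchy–Schwarz, the conditional errors on any two labels $i\ne l$ sum to at least

$$\sum_v\min\{Q_i(v),Q_l(v)\}\ge\tfrac12(1-4\beta^2)^\tau\ge\tfrac12e^{-5\beta^2\tau}\ge\tfrac12R^{-1/4}.$$

The error is then at least $\sqrt\epsilon/4\ge4\epsilon$.

Suppose $m>1/\epsilon$, so that $R\le m^2$. Induction gives $\sum_v2^{\operatorname{depth}(v)}Q_i(v)^2\le(1+4\beta^2)^\tau\le m^{2/5}$. Since $\sum_v2^{-\operatorname{depth}(v)}=1$, Cauchy–Schwarz bounds the accuracy by

$$\frac1m\sum_v\max_iQ_i(v)\le\frac1m\big(m\cdot m^{2/5}\big)^{1/2}=m^{-3/10}\le\frac12.\qquad\square$$

### 6.2 Tightness of Theorem 1

Let $d\ge\max\{1/\gamma,\,10\ln\ln(1/\epsilon)\}$ be an integer. It is large because $\gamma_0$ is small. Set

$$m=\min\{k,\lfloor\sqrt d\rfloor\},\qquad N=\lfloor2^{d/2}\rfloor,\qquad n=\lceil\exp(e^{d/5})\rceil .$$

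A *block* has $m$ labels with $n$ examples each. Draw the signs $s_{ij}$ independently and uniformly. For each example $x$ and each $j$, independently draw $\xi_{xj}\in\{\pm1\}$ with mean $2\beta$, and set $z_j(x)=\frac12(1+s_{y(x)j}\xi_{xj})$.

**Lemma 5.** *Some block has both of the following properties.*

*(a) Every tree that queries the bits and has at most $L_0$ leaves misclassifies more than a fraction $2\epsilon$ of the block.*

*(b) Let $D_1,\dots,D_m$ be distributions on the classes, and let $(\pi_0,\dots,\pi_{m+1})$ be a probability vector with entries at most $1/2$. Then there are an index $j$ and values $P_0,P_{m+1}\in\{0,1\}$ such that, with $P_i=\mathbb E_{D_i}z_j$ for $1\le i\le m$, we have $|P_i-\sum_l\pi_lP_l|\ge\gamma$ for all $0\le i\le m+1$.*

*Proof.* We show that each property fails with probability less than $1/2$.

(a) Condition on the signs. By Lemma 4 and Hoeffding's inequality, a fixed tree with labeled leaves violates (a) with probability at most $e^{-2n\epsilon^2}$. There are at most $(N+m+1)^{2L_0}$ such trees. Both $\ln L_0$ and $\ln(1/\epsilon)$ are $O(d^2e^{d/10})$, whereas $\ln n\ge e^{d/5}$. A union bound finishes this part.

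(b) First fix the $D_i$, the vector $\pi$ and an index $j$. Then $P_i=\frac12+s_{ij}\alpha_i$, where $\alpha_i=\frac12\mathbb E_{x\sim D_i}\xi_{xj}$. The $\alpha_i$ are independent, are at most $1/2$, and have mean $\beta$. So $\Pr(\alpha_i\ge\beta/2)\ge\beta$, and with probability at least $\beta^m$ they are all at least $4\gamma$. Suppose this happens, and set $\alpha_0=\alpha_{m+1}=1/2$.

Choose signs $\sigma_0,\dots,\sigma_{m+1}$ that minimize $|\zeta|$, where $\zeta=\sum_i\pi_i\sigma_i\alpha_i$. We may arrange that $\zeta\ge0$ and that $\sigma_i=-1$ whenever $\pi_i=0$. If $\sigma_i=-1$, then $|\sigma_i\alpha_i-\zeta|\ge\alpha_i$. If $\sigma_i=+1$, then flipping it cannot decrease $|\zeta|$, so $\zeta\le\pi_i\alpha_i\le\alpha_i/2$. In both cases $|\sigma_i\alpha_i-\zeta|\ge2\gamma$.

With probability $2^{-m}$ we have $s_{ij}=\sigma_i$ for all $1\le i\le m$. Take $P_i=(1+\sigma_i)/2$ for $i\in\{0,m+1\}$. Thus each index $j$ achieves gap $2\gamma$ with probability at least $(\beta/2)^m\ge\gamma^m$, independently of the other indices. All indices fail with probability at most $\exp(-N\gamma^m)\le\exp(-Nd^{-\sqrt d})\le\exp(-e^{d/3})$.

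Apply this to every choice in which each $D_i$ is uniform on a multiset of at most $9c_0d/\gamma^2$ examples, and $\pi$ lies in a fixed $\ell_1$-net of radius $\gamma/3$ of the allowed vectors. The net can be taken of size at most $(1+6/\gamma)^{m+2}$. The logarithm of the number of choices is $O(d^4e^{d/5})$, so with probability greater than $1/2$ all of them achieve gap $2\gamma$.

The class $\{z_j\}$ has VC dimension at most $\log_2N\le d$. By (F2), an arbitrary choice can be replaced by a listed one so that, for every $j$, each $P_i$ moves by at most $\gamma/3$ and $\sum_l\pi_lP_l$ moves by at most $2\gamma/3$. A gap of $\gamma$ remains. $\square$

Arrange $\lceil k/m\rceil$ copies of this block in a row, with distinct labels, and delete surplus labels from the last copy. Let $\mathcal P$ be uniform on the $q=\lfloor k/m\rfloor\ge k/(2m)$ complete copies. A hypothesis in $\mathcal H$ *belongs* to one copy and equals some $z_j$ there. It takes one constant value on all earlier copies and one constant value on all later copies.

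On $d+1$ points this class has at most $4(2d+3)N<2^{d+1}$ patterns, so its VC dimension is at most $d$. Given an admissible distribution, choose a copy with at most half of the mass on either side, and let $\pi_0$ and $\pi_{m+1}$ be these two masses. Lemma 5(b) supplies a weak hypothesis, so Definition 1 holds.

Now suppose $G(T)\le\epsilon$. Conditioning on the copy cannot increase entropy. So on at least $q/2$ copies the entropy is at most $2\epsilon$, and hence so is the error of the best labeling of the leaves. On such a copy, hypotheses belonging to other copies are constant, and their nodes can be contracted. By Lemma 5(a), more than $L_0-1$ nodes belong to this copy. The number of splits is therefore at least

$$\frac{k}{4m}(L_0-1)\ge kR^{c_2/(2\gamma^2)}.$$

Finally, $K\le\min\{k,d^2\}\le m^5$, so $K/\epsilon\le R^5$. This proves the lower bound.

**Theorem 3.** *There are absolute constants $c,\gamma_0>0$ with the following property. Let $k\ge2$, $0<\gamma\le\gamma_0$ and $0<\epsilon\le2^{-8}$, and let $d\ge\max\{1/\gamma,10\ln\ln(1/\epsilon)\}$ be an integer. Then some problem of VC dimension at most $d$ satisfies the Weak Hypothesis Assumption and requires at least $k\,(K/\epsilon)^{c/\gamma^2}$ splits for $G(T)\le\epsilon$, where $K=\min\{k,d/\gamma\}$.*

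In this range the worst-case number of splits is therefore $k\,(K/\epsilon)^{\Theta(1/\gamma^2)}$.

### 6.3 Two limits of the linear bound

For fixed $\gamma$ and $\epsilon$ and for $d\le\log_2k$, Theorem 1 gives $k\operatorname{polylog}k$ splits. An averaged advantage is not enough for this.

**Proposition 1.** *Fix $\gamma\le\gamma_0$ and $0<\epsilon\le2^{-8}$. For every large power of two $k$, there is a problem with $d\le\log_2k$ in which every admissible distribution has a hypothesis with $\Omega(h)\ge2\gamma$, yet $G(T)\le\epsilon$ requires more than $(k/\epsilon)^{c_2/\gamma^2}$ leaves.*

*Proof.* Use the noisy code model with $m=N=k$, a Hadamard matrix $(s_{ij})$, and $\mathcal H=\{z_1,\dots,z_k\}$. For $i\ne l$, the set $I_{il}=\{j:s_{ij}\ne s_{lj}\}$ has $k/2$ elements. Let $\mathcal X_i$ consist of the strings $z$ for which $s_{ij}(z_j-\frac12)$ has average at least $\beta/2$ over $j\in I_{il}$, for every $l\ne i$. Let $\mathcal P$ be the model conditioned on $z\in\mathcal X_y$. By Hoeffding's inequality, the conditioning removes probability at most $ke^{-k\beta^2/4}<\epsilon$. Lemma 4 therefore gives the size bound.

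Under any admissible distribution, $|P_i-P_l|$ has average at least $\beta$ over $j\in I_{il}$, and so at least $\beta/2$ over all $j$. The triangle inequality gives $\Omega\ge\sum_{i\ne l}\pi_i\pi_l|P_i-P_l|$, and admissibility gives $\sum_{i\ne l}\pi_i\pi_l\ge1/2$. Some $j$ therefore has $\Omega(z_j)\ge\beta/4=2\gamma$. $\square$

Next we show that the bound in Theorem 2 cannot be reduced to $O(k)$. The proof is the volume argument for searching with one lie (Rivest et al., 1980).

**Proposition 2.** *For every $k\ge2$ there is a finite problem with $d\le2$ that satisfies Definition 1 with $\gamma=1/5$, and in which every tree with pure leaves has at least $k\log_2k$ splits.*

*Proof.* Let $\mathcal H$ consist of $40k$ named copies of each threshold $\mathbf 1[y\le j]$, for $1\le j<k$. An example is a pair $(i,f)$, where $i$ is its label and $f$ is either the name of one hypothesis or $\varnothing$. Hypothesis $f$ has its value flipped on this example, and all others are unchanged. On three examples there are at most $4+3<8$ patterns, so $d\le2$.

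For an admissible distribution, some unflipped threshold has $p\in[1/4,3/4]$. One of its $40k$ copies is flipped on at most a $1/40$ fraction of every class. That copy has gap at least $1/4-2/40=1/5$.

Take a tree with pure leaves and no repeated query on any path. Let $\ell_i$ be the depth reached by $(i,\varnothing)$. As $f$ ranges over the hypotheses on that path, the examples $(i,f)$ leave the path at different nodes. Label $i$ therefore owns at least $\ell_i+1$ leaves. Kraft's inequality and convexity give $\sum_i\ell_i\ge k\log_2k$. $\square$
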